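\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}

\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\SK}{\mathrm{SK}}
\newcommand{\sV}{\mathsf V}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sS}{\mathsf S}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\bf #1:} }{\hfill$\Box$\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\bf Effective interactions in the $p$-spin model with external field}\\[1mm]
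{\Large\bf under strict replica symmetry}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the law of $k$ of the $N$ spins of the Ising $p$-spin model with positive
external field, for every $p\ge2$ and at every strictly replica symmetric
temperature. If $k\le N^\vartheta$ with $\vartheta<1$, the logarithm of this law is
a polynomial of degree $r$ in the spins, up to a mean square error
$O(k^{r+1}/N^r)$. For $r<p$ and $k=o(N)$, an approximation of degree $r$ exists if
and only if $k=o(N^{r/(r+1)})$, so the interactions of orders $2,\dots,p$ appear
one after the other. For $k=o(N^{2/3})$ the block is close in total variation to a
Sherrington--Kirkpatrick model with independent Gaussian couplings and fields. The
variance of its couplings is explicit, and has the Almeida--Thouless stability
factor as its denominator. For $p\ge3$ the exponent $2/3$ is optimal.
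\end{abstract}

\section{Introduction}

At high temperature, a fixed number of spins of a mean field spin glass are almost
independent \cite[Section 1.4]{Tbk}. Interactions only become visible in blocks
whose size grows with that of the system. In this paper we ask which interactions
such a block feels once all the other spins have been summed out.

Let $p\ge2$, $\beta>0$ and $h>0$. On $\Sigma_N=\{-1,1\}^N$ we consider the Gibbs
measure $G_N(\si)=Z_N^{-1}e^{H(\si)}$, where
$$
H(\si)=\beta u_N\sum_{|J|=p}g_J\si_J+h\sum_{i\le N}\si_i,\qquad
u_N=\Big(\frac{p!}{2N^{p-1}}\Big)^{1/2},\qquad \si_J=\prod_{i\in J}\si_i ,
$$
and the $g_J$, $J\subset\{1,\dots,N\}$, are independent standard Gaussian
variables. We write $\xi(x)=\beta^2x^p/2$ and $R_{ab}=\si^a\cdot\si^b/N$, and we
denote by $\nu$ the average over both the disorder and the replicas $\si^a$. Our
object is the random measure
$$
\mu_k=\mbox{law of $\tau=(\si_1,\dots,\si_k)$ under $G_N$}.
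$$

Bardina, M\'arquez-Carreras, Rovira and Tindel \cite{BMRT} studied this model for
small $\beta$. They found that its overlap fluctuates like that of the
Sherrington--Kirkpatrick (SK) model, and concluded that the field makes the two
models alike whatever $p$ is. We shall see that this likeness holds for the
measures themselves, and we shall find the scale at which it ends.

Let $Y$ be a standard Gaussian variable. Our standing assumption is the following.
\begin{itemize}
\item[{\bf (RS)}] There is $q\in(0,1)$ such that, with $y=h+\sqrt{\xi'(q)}\,Y$,
$$
q=\E\tanh^2y,\qquad \Lambda:=\xi''(q)\,\E\cosh^{-4}y<1,
$$
$$
\Gamma(u):=\int_q^u\xi''(s)\big(\E\tanh^2y_{\xi'(s)-\xi'(q)}-s\big)\,ds<0
\quad\mbox{for } q<u\le1 .
$$
Here $dy_t=\tanh(y_t)\,dt+dB_t$, $y_0=y$, and $B$ is a Brownian motion independent
of $y$.
\end{itemize}
With weak inequalities, these conditions say exactly that the Parisi measure is
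$\delta_q$ \cite[Proposition 1.1]{JT}. Thus (RS) describes the replica symmetric
phase without its cases of equality. It holds when $\xi''(1)<1$, because
$\frac d{dt}\E\tanh^2y_t=\E\cosh^{-4}y_t\le1$, and this covers the region of
\cite{BMRT}. For $p=2$ it reduces to the Almeida--Thouless condition $\Lambda<1$
\cite{Lo,KN}.

Our first result (Theorem \ref{tupper}) is that, for all $r\ge1$, $\vartheta<1$ and
$k\le N^\vartheta$, there is a polynomial $P$ of degree at most $r$, depending on
the disorder, such that
$$
\nu\big((\log\mu_k(\tau)-P(\tau))^2\big)\le K\,\frac{k^{r+1}}{N^r}.
$$
For $r<p$ and $k=o(N)$ we prove a converse (Theorem \ref{tlower} and Corollary
\ref{csharp}). Unless $k=o(N^{r/(r+1)})$, no polynomial of degree $r$ approximates
$\log\mu_k$, even in probability. The model therefore goes through $p-1$ sharp
thresholds
$$
N^{1/2},\ N^{2/3},\ \dots,\ N^{(p-1)/p},
$$
at which interactions of orders $2,3,\dots,p$ become necessary. All but the last
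are created by the field: if $h=0$, $p\ge3$ and $\beta<1$, then $\mu_k$ is
asymptotically uniform as long as $k=o(N^{(p-1)/p})$ (Remark \ref{rzero}).

Our second result (Theorem \ref{tsk}) identifies the block below the second
threshold. For $k\le N^{2/3}$ we construct from the disorder independent standard
Gaussian variables $z_i,z_{ij}$ such that the measure
\begin{equation}\label{esk}
\SK_k(\tau)\propto\exp\Big(\frac{\beta_*}{\sqrt N}\sum_{i<j\le k}z_{ij}\tau_i\tau_j
+\sum_{i\le k}\big(h+\sqrt{\xi'(q)}\,z_i\big)\tau_i\Big),
\qquad \beta_*^2=\frac{\xi''(q)}{1-\Lambda},
\end{equation}
satisfies $\E\|\mu_k-\SK_k\|_{TV}^2\le K(k/N+k^3/N^2)$. So a block of
$o(N^{2/3})$ spins is an SK model, although $H$ contains no pair interaction when
$p\ge3$. The quantity $1-\Lambda$, which defines the Almeida--Thouless line in
\cite{BMRT}, appears as the factor by which the other spins renormalize the
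couplings.

These statements have two limitations. We do not prove that the thresholds with
$r\ge p$ are sharp. Also, for $r\ge3$ we control $P$ only on configurations typical
for $\mu_k$, and we do not claim that $e^P$, normalized over the whole cube, is
close to $\mu_k$.

The earlier results on marginals that we know of compare them with product
measures, or mixtures of these. See \cite{Tbk,WT,MRS} for a fixed number of spins
in a spin glass, \cite{BZ,JKLM} for growing blocks without disorder, and
\cite{AL,HS} for recent criteria for the independence of growing blocks. For
$p=2$, the constant $\beta_*$ occurs in Hanen's limit theorem for the covariance
of two spins \cite{Ha}. Overlap estimates in the whole region $\Lambda<1$ are
proved for $p=2$ in \cite{KN}; see \cite{SZ} for related estimates in the $p$-spin
model.

The main difficulty is that $\tau$ is correlated with the couplings. When
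$k\gg N^{1/2}$ the measure $\mu_k$ is far from every product measure, so an
expansion around a deterministic $\tau$ says nothing about a typical one. We
therefore work directly with the joint law of $(g,\tau)$. Using the cavity method
of Talagrand \cite{Tbk}, adapted to $p$ spins in \cite{BMRT}, we show that the
covariance of the free energies of two sub-blocks $B,B'$ is a polynomial in $|B|$,
$|B'|$ and $|B\cap B'|$, up to an arbitrarily small power of $N$. Truncating the
cluster expansion of $\log\mu_k$ amounts to polynomial extrapolation in $|B|$, and
all the required cancellations then follow from a count of degrees.

Section 2 sets up the cavity method. Section 3 proves that the overlaps concentrate
and expands their moments to all orders. Section 4 bounds the degree of the
effective Hamiltonian, Section 5 constructs the SK model, and Section 6 gives the
lower bounds. Three elementary lemmas are collected in the Appendix.

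Throughout, $N$ is large. The letters $K$ and $c$ denote positive constants that do
not depend on $N$ or $k$. The symbols $\|\cdot\|$ and $\|\cdot\|_\HS$ stand for the
operator and Hilbert--Schmidt norms of a matrix.

\section{The cavity method}

\subsection{Notations and definitions}

Let $A=\{1,\dots,k\}$, $\ka=k/N$ and $\ep=\ka+N^{-1/2}$. We call the remaining
sites the \emph{bath}. The formula for $H$ makes sense on $[-1,1]^N$. For
$t\in[-1,1]^k$ set
$$
F(t)=\log\sum_{\rho\in\Sigma_{N-k}}\exp\Big(H(t,\rho)-h\sum_{i\le k}t_i\Big),
$$
and let $G_t$ be the corresponding Gibbs measure on the vectors $(t,\rho)$. Then
\begin{equation}\label{elog}
\log\mu_k(\tau)=F(\tau)+h\sum_{i\le k}\tau_i-\log Z_N .
\end{equation}

Split $A$ into five possibly empty groups $I_\alpha$, and put
$\ka_\alpha=|I_\alpha|/N$. Fix two vectors $x,x'\in[-1,1]^k$ that are constant on
each group. Draw $\si^0$ from $G_N$ and let $\tau$ be its restriction to $A$. Given
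$g$ and $\si^0$, draw infinitely many independent replicas of each of three
\emph{kinds}, with laws $G_N$, $G_{x\tau}$ and $G_{x'\tau}$, where
$x\tau=(x_i\tau_i)_i$. The replica $\si^0$ counts as being of the first kind. We
keep the letter $\nu$ for the total expectation. Our \emph{variables} are
$$
X_{ab}=R_{ab}-q,\qquad X^\alpha_{ab}=\frac1N\sum_{i\in I_\alpha}\si_i^a\si_i^b
\qquad(a\ne b).
$$
They have only finitely many different laws, so we may set
$\mathcal E_M=\max_X\nu((|X|+\ep)^M)$.

An \emph{overlap polynomial} is a polynomial in the variables, the $\ka_\alpha$ and
$1/N$. Its coefficients may depend on $\beta,h,p$ and, polynomially, on the values
of $x,x'$ on the groups. They do not depend on $N$ or on the sizes of the groups.
We give \emph{weight} $1$ to each variable and each $\ka_\alpha$, and weight $2$ to
$1/N$. The symbol $[n]$ denotes any overlap polynomial all of whose monomials have
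weight at least $n$.

\subsection{Removing one site}

Fix a site $i$ and write $s_l=\si_i^l$. If $i\in A$ and $l$ is of the second or
third kind, then $s_l=x_is_0$ or $x_i's_0$, and we call $s_l$ \emph{frozen}.
Otherwise it is \emph{free}. Under $\E_0$, the free spins are independent with mean
$\tanh y$ given $y$, and the variables $X$ are treated as constants.

A \emph{list} is a finite set $L$ of replicas that contains $0$. To each $l\in L$
we attach two new replicas $\bar l,\tilde l$ of the same kind, and we set
$$
\mathcal D_L(X)=\sum_{l<m}s_ls_mX_{lm}-\sum_{l,m}s_ls_{\bar m}X_{l\bar m}
+\sum_{l\le m}s_{\bar l}s_{\tilde m}X_{\bar l\tilde m}\qquad(l,m\in L).
$$

\begin{proposition}\label{pcav}
Let $\varphi$ be a polynomial in $(s_l)_{l\in L}$ and let $M\ge1$. There is an
overlap polynomial $Q_\varphi$ such that, for every $f=[n]$ involving only replicas
of $L$,
\begin{equation}\label{ecav}
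\nu(f\varphi)=\nu(fQ_\varphi)+N^{-1}\nu(Q_{\varphi,f})+O(\mathcal E_M),
\qquad Q_{\varphi,f}=[n-1].
\end{equation}
If $i$ is in the bath and $\E_0\varphi=0$, then
$$
Q_\varphi=\xi''(q)\,\E_0[\varphi\,\mathcal D_L(X)]+[2],\qquad
Q_{\varphi,f}=\sum_{a<b}\E_0[\varphi s_as_b]\,\frac{\partial f}{\partial X_{ab}}+[n].
$$
\end{proposition}

\begin{proof}
Let $\nu^-$ be the expectation for the same construction with coordinate $i$ set to
zero everywhere, and let $\pi_l$ be the resulting Gibbs measure for the kind of
$l$. Let $\rho^l$ be $\si^l$ with coordinate $i$ erased, and let $f^-$ be $f$
evaluated at the $\rho^l$. The cavity field is
$W(\rho)=\beta u_N\sum_{J\ni i}g_J\rho_{J\setminus i}$. With a new standard Gaussian
variable $z$, put $W_t=\sqrt t\,W+\sqrt{(1-t)\xi'(q)}\,z+h$ and
$$
\nu_t(f^-\varphi)=\nu^-\Big(f^-\sum_s\varphi(s)\prod_{l\in L}
\frac{e^{s_lW_t(\rho^l)}}{\int\psi_l(W_t)\,d\pi_l}\Big).
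$$
The sum is over the free spins. We take $\psi_l=2\cosh$ if $s_l$ is free, and
$\psi_l(w)=e^{s_lw}$ if it is frozen. Then $\nu_1=\nu$ and
$\nu_0(f^-\varphi)=\nu^-(f^-)\E_0\varphi$. By Lemma \ref{ltilt}, on nonnegative
functions of $(\rho^l)_{l\in L}$ all the $\nu_t$ are within constant factors of
$\nu^-$.

On each group, and on the bath, the products $\rho_j^a\rho_j^b$ with $j\ne i$ have
constant modulus. Their power sums, divided by $N$, are therefore overlap
polynomials. Lemma \ref{lnewton} gives
$$
\E\,W(\rho^a)W(\rho^b)=\xi'(q)+C_{ab}^-,\qquad C_{ab}=\xi''(q)X_{ab}+[2].
$$
Gaussian integration by parts now yields
\begin{equation}\label{eder}
\frac d{dt}\nu_t(f^-\varphi)=\nu_t\big(f^-\varphi\,\mathcal D_L(C^-)\big).
\end{equation}
The terms containing the variance of $W$ cancel, because this variance is constant
on each kind and $\psi_l''=s_l^2\psi_l$. Note that (\ref{eder}) holds for any
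function $f^-$ of the $\rho^l$.

We iterate (\ref{eder}), enlarging the list each time, and apply Taylor's formula:
$$
\nu(f^-\varphi)=\sum_{j<M}\nu^-(f^-Q_{\varphi,j}^-)+O(\mathcal E_M).
$$
Here $Q_{\varphi,j}=[j]$ does not depend on $f$, $Q_{\varphi,0}=\E_0\varphi$ and
$Q_{\varphi,1}=\E_0[\varphi\mathcal D_L(C)]$. The case $\varphi=1$ allows us to
replace $\nu^-$ by $\nu$, at the price of terms of higher weight. After finitely
many such replacements we get
\begin{equation}\label{eminus}
\nu(f^-\varphi)=\nu(f^-Q_\varphi^-)+O(\mathcal E_M),
\end{equation}
with $Q_\varphi$ independent of $f$ and of the announced form.

It remains to restore coordinate $i$, which changes each variable by $s_as_b/N$ or
by $0$. If $f=[n]$, then $f-f^-$ is a sum of terms $N^{-1}f_1^-\varphi_1(s)$ with
$f_1=[n-1]$. When $i$ is in the bath, the leading terms are
$N^{-1}s_as_b(\partial f/\partial X_{ab})^-$. Use this for $f$ and for
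$fQ_\varphi$, apply (\ref{eminus}) to the new terms, and repeat. Each round raises
the weight, and every new term carries a factor $1/N$. This proves (\ref{ecav}) and
the formula for $Q_{\varphi,f}$.
\end{proof}

\section{Behavior of the overlap}

\subsection{Exponential concentration}

\begin{theorem}\label{texp}
Assume {\rm (RS)}. For every $\eta>0$ there is $c>0$ such that
$\E\,G_N^{\otimes2}(|R_{12}-q|>\eta)\le e^{-cN}$.
\end{theorem}

For $p=2$ this is known; see \cite{KN}. The usual proof interpolates two coupled
systems and needs $\xi$ to be convex on $[-1,1]$. To include odd $p$, we shall
interpolate only one system at a time. We combine Bolthausen's conditioning
\cite{Bo}, Subag's decomposition on bands \cite{Su}, the iteration used by Sellke
\cite{Se}, planting \cite{AC}, and the bound at fixed overlap with a planted
configuration of \cite{EK}. Write $(x,x')=x\cdot x'/N$ and
$$
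\Delta_\zeta(a,b)=\zeta(a)-\zeta(b)-\zeta'(b)(a-b),\qquad\Delta=\Delta_\xi .
$$
We use the following form of Guerra's bound \cite{Gu}.

\begin{lemma}\label{lguerra}
Let $\zeta$ be a polynomial with nonnegative coefficients, and let
$0\le w\le a\le1$. Let $S$ be a finite set, $V:S\to\R$, and $\rho:S\to\R^N$ with
$(\rho,\rho)\equiv a$. If $W$ is a centered Gaussian field with covariance
$N\zeta((\rho,\rho'))$ and $z$ is a standard Gaussian vector, then, uniformly in
$S,V,\rho$,
$$
\E\log\sum_Se^{V+W}\le\E\log\sum_Se^{V+\sqrt{\zeta'(w)}\,z\cdot\rho}
+\frac N2\Delta_\zeta(a,w)+o(N).
$$
\end{lemma}

\begin{proof}
Along the Gaussian interpolation between the two sums, the derivative is
$\frac N2\big(\Delta_\zeta(a,w)-\E\la\Delta_\zeta((\rho^1,\rho^2),w)\ra\big)$, and
$\Delta_\zeta(\cdot,w)\ge0$ on $[0,\infty)$. We use Talagrand's positivity
principle in the form of \cite[Theorem 1]{Pa1}: for each $\eta>0$ there is a
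perturbation, conditionally Gaussian with variance bounded in terms of $\eta$ only,
after which any measure on a sphere gives mean probability at most $\eta$ to
normalized overlaps below $-\eta$. Adding it changes both sides by $O(1)$, and
$\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{texp}]
Adding to $H$ the terms with repeated indices adds an independent field of bounded
variance. By Lemma \ref{ltilt} we may thus assume that the Gaussian part of $H$ has
covariance $N\xi((x,x'))$ on $\R^N$. Since the logarithm of the $G_N^{\otimes2}$
measure of a fixed set is a $K\sqrt N$-Lipschitz function of $g$, it suffices to
show that $G_N^{\otimes2}(|R_{12}-q|>\eta)\le e^{-cN}$ with probability tending to
one. The estimates below are understood in this sense.

For $0\le s\le q$ let
$$
\psi_s(x)=\E\tanh\big(x+\sqrt{\xi'(q)-\xi'(s)}\,Y\big),\qquad
\Psi(s)=\E\,\psi_s\big(h+\sqrt{\xi'(s)}\,Y\big)^2 .
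$$
We have $\Psi(0)>0$ and $\Psi(q)=q$. Moreover
$\Psi'(s)=\xi''(s)\E\psi_s'(h+\sqrt{\xi'(s)}Y)^2$ lies in $(0,\Lambda]$ for $s>0$,
by Jensen's inequality. Hence $\Psi(s)>s$ on $[0,q)$, and the sequence $q_0=0$,
$q_{j+1}=\Psi(q_j)$ increases strictly to $q$. The inequalities $\Psi(s)\ge s$ and
$\Gamma\le0$ verify the optimality criterion of \cite[Proposition 1.1]{JT} for
$\delta_q$. The Parisi formula \cite{Tpf,Pa2} therefore gives
\begin{equation}\label{efree}
N^{-1}\log Z_N\to\mathcal F:=\E\log2\cosh y+\tfrac12\Delta(1,q).
\end{equation}

\medskip\noindent{\bf Step 1: approximate centers.}
We construct $\sigma$-fields $\mathcal G_j$, and $\mathcal G_j$-measurable subspaces
$V_j$ and vectors $m^j\in V_j$, $y^j\in\R^N$, such that $(m^j,m^j)=q_j$ and
$$
H(m^j+\rho)=H(m^j)+y^j\cdot\rho+W_j(\rho)\qquad(\rho\perp V_j).
$$
Given $\mathcal G_j$, the field $W_j$ is centered Gaussian with covariance
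$N\zeta_j((\rho,\rho'))$, where $\zeta_j(x)=\Delta(q_j+x,q_j)$. We start with
$V_0=\{0\}$, $m^0=0$ and $y^0=(h,\dots,h)$.

Let $v$ point in the direction of the projection of $\psi_{q_j}(y^j)$ on
$V_j^\perp$, with $(v,v)=a:=q_{j+1}-q_j$. Put $m^{j+1}=m^j+v$ and
$V_{j+1}=V_j+\R v$. Since $\zeta_j(a+x)=\zeta_j(a)+\zeta_j'(a)x+\zeta_{j+1}(x)$, the
constant, linear and remaining parts of $\rho\mapsto W_j(v+\rho)$ on $V_{j+1}^\perp$
are independent. The linear part can be written $\sqrt{\zeta_j'(a)}\,z\cdot\rho$,
where $z$ is a standard Gaussian vector of $\R^N$ independent of $\mathcal G_j$. We
set $y^{j+1}=y^j+\sqrt{\zeta_j'(a)}\,z$, and obtain $\mathcal G_{j+1}$ by adding $z$
and $W_j(v)$ to $\mathcal G_j$.

The sequences $(y_i^j)_j$, $i\le N$, are independent Gaussian walks with variances
$\xi'(q_j)$. Each $(\psi_{q_j}(y_i^j))_j$ is a martingale with second moments
$q_{j+1}$, so its increments are orthogonal. By the law of large numbers and
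induction, $|m^{j+1}-\psi_{q_j}(y^j)|=o(\sqrt N)$. Also $H(m^j)-y^j\cdot m^j=o(N)$,
because its increments $W_j(v)-(y^{j+1}-y^j)\cdot m^{j+1}$ are centered with
variance $O(N)$.

Let $S_j(\delta)$ be the set of $\si\in\Sigma_N$ whose projection on $V_j$ is within
$\delta\sqrt N$ of $m^j$. For such $\si$, let $\rho(\si)$ be the projection of $\si$
on $V_j^\perp$, rescaled so that $(\rho,\rho)=1-q_j$. Then
$|\si-m^j-\rho(\si)|\le K\delta\sqrt N$. The usual net bound for the norm of a
Gaussian tensor gives $|\nabla H|\le K\sqrt N$ on the ball of radius $\sqrt N$.
Hence, with constants independent of $j$,
\begin{equation}\label{eband}
H(\si)=\tilde H(\si)+O(\delta N)\ \mbox{ on }S_j(\delta),\qquad
\tilde H(\si):=y^j\cdot\si+W_j(\rho(\si)).
\end{equation}

\medskip\noindent{\bf Step 2: $G_N(S_j(\delta)^c)$ is exponentially small for all
$j$ and $\delta$.}
This is trivial for $j=0$. Suppose it holds for $j$, and let $v$ be as above. Apply
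Lemma \ref{lguerra} given $\mathcal G_j$, with $w=q-q_j$. By (\ref{eband}) and
Gaussian concentration,
\begin{align*}
\frac1N\log\sum_{S_j(\delta)}e^{H(\si)+\lambda v\cdot\si}
&\le\frac1N\sum_i\E_Y\log2\cosh\big(y_i^j+\lambda v_i+\sqrt{\xi'(q)-\xi'(q_j)}\,Y\big)
+\frac{\Delta(1,q)}2+K\delta\\
&\le\mathcal F+\lambda(v,v)+\lambda^2/2+K\delta .
\end{align*}
In the last line we used $(v,\psi_{q_j}(y^j))\to(v,v)$. Take $\lambda=\pm t$ and use
(\ref{efree}). The part of $S_j(\delta)$ on which $|(v,\si)-(v,v)|>t$ has measure at
most $2e^{-N(t^2/2-K\delta)}$. Choosing $t$ small, and then $\delta\ll t^2$, proves
the claim for $j+1$.

\medskip\noindent{\bf Step 3: overlaps above $q$.}
Choose $\gamma>0$ such that $\Gamma/2\le-4\gamma$ on $[q+\eta,1]$. We shall take $j$
large and then $\delta$ small. It is enough to treat the event $|R_{12}-u|\le\delta$
for finitely many $u\in[q+\eta,1]$. For $\si\in S=S_j(\delta)$ set
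$$
\mathcal B(\si)=\frac1N\log\sum_{\si'\in S,\ |(\si,\si')-u|\le\delta}e^{\tilde H(\si')},
$$
and call $\si$ bad if $\mathcal B(\si)>\mathcal F-\gamma$. By (\ref{efree}) and
(\ref{eband}), the pairs whose first member is not bad contribute at most
$e^{-\gamma N/2}$. For the others, let $\pi$ be the product measure with means
$\tanh y_i^j$. Then
\begin{equation}\label{eplant}
\E\Big[\sum_{\si\ \rm bad}e^{\tilde H(\si)}\,\Big|\,\mathcal G_j\Big]
=e^{N\mathcal F_j}\sum_{\si\in S}\pi(\si)\,\mathbf P_\si(\si\mbox{ is bad}),
\end{equation}
where $\mathcal F_j=N^{-1}\sum_i\log2\cosh y_i^j+\frac12\Delta(1,q_j)$. Under
$\mathbf P_\si$ the field $W_j$ is shifted by $N\zeta_j((\rho(\si),\cdot))$. On the
configurations counted in $\mathcal B(\si)$, this shift is
$N\Delta(u,q_j)+O(\delta N)$.

Put $t=\xi'(u)-\xi'(q_j)$, and insert $t(\si\cdot\si'-Nu)=O(\delta N)$ in the
exponent. Lemma \ref{lguerra} with $w=u-q_j$ gives
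$$
\E_\si\mathcal B(\si)\le\Delta(u,q_j)-tu+\frac{\Delta(1,u)}2
+\frac1N\sum_i\E_Y\log2\cosh(y_i^j+t\si_i+\sqrt t\,Y)+K\delta .
$$
If $s=\pm1$ has mean $\tanh y$ given $y$, then $y+ts+B_t$ has the law of $y_t$. Leave
aside $K\delta$, average the right side over $\pi$, and let $N\to\infty$ and then
$j\to\infty$. The limit, uniform in $u$, is
$$
\Delta(u,q)-tu+\tfrac12\Delta(1,u)+\E\log2\cosh y_t,\qquad t=\xi'(u)-\xi'(q).
$$
This equals $\mathcal F$ at $u=q$. Its derivative is $\Gamma'(u)/2$, since
$\frac d{dt}\E\log\cosh y_t=\frac12(1+\E\tanh^2y_t)$. So it equals
$\mathcal F+\Gamma(u)/2\le\mathcal F-4\gamma$.

Hoeffding's inequality under $\pi$ and Gaussian concentration under $\mathbf P_\si$
now bound the last sum in (\ref{eplant}) by $e^{-cN}$, where $c$ does not depend on
$j$ or $\delta$. For large $j$ we have $\mathcal F_j\le\mathcal F+c/4$. By Markov's
inequality, (\ref{efree}) and (\ref{eband}), the bad configurations have
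exponentially small Gibbs measure.

\medskip\noindent{\bf Step 4: overlaps below $q$.}
Choose $j,\delta$ so that $T=(\si^1-m^j,\si^2-m^j)$ is within $\eta$ of $R_{12}-q$ on
$S\times S$. By Step 3, $T\le2\eta$ there, outside a set of measure $e^{-cN}$. The
kernel $T^n$ is positive semidefinite, so its integral over $S\times S$ is
nonnegative. For odd $n$ this gives
$$
(4\eta)^n\,G_N^{\otimes2}\big((S\times S)\cap\{T<-4\eta\}\big)\le(2\eta)^n+4^ne^{-cN}.
$$
Take $n$ close to a small multiple of $N$. Since $\eta$ is arbitrary, the theorem
follows.
\end{proof}

\subsection{Expansions to all orders}

\begin{theorem}\label{tall}
Assume {\rm (RS)}, let $\vartheta<1$ and $k\le N^\vartheta$. Let $f,f'$ be overlap
polynomials and let $M\ge1$. The following hold uniformly in the groups and in
$x,x'$.
\begin{enumerate}
\item[(a)] $\mathcal E_M\le K\ep^M$.
\item[(b)] $\nu(f)=E_f+O(\ep^M)$, where $E_f$ is an overlap polynomial in the
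$\ka_\alpha$ and $1/N$ only. If $f=[n]$, then $E_f=[n]$.
\item[(c)] $\nu(ff')-\nu(f)\nu(f')=N^{-1}E_{f,f'}+O(\ep^M)$, where $E_{f,f'}$ is again
an overlap polynomial in the $\ka_\alpha$ and $1/N$ only.
\end{enumerate}
\end{theorem}

The proof rests on a rule for eliminating one variable.

\begin{lemma}\label{lred}
Let $X$ be a variable, $L$ a list containing its two replicas, and $M\ge1$. There is
an overlap polynomial $B_X=\sum_\alpha c_\alpha\ka_\alpha+[2]$ such that, for every
$f=[n]$ involving only replicas of $L$,
\begin{equation}\label{ered}
\nu(fX)=\nu(fB_X)+N^{-1}\nu([n-1])+O(\mathcal E_M).
\end{equation}
\end{lemma}

\begin{proof}
By symmetry within a group, $\nu(fX^\alpha_{ab})=\ka_\alpha\nu(fs_as_b)$ for a site
of $I_\alpha$. Proposition \ref{pcav} settles this case. Next, using a site of the
bath,
$$
w_{ab}:=\nu(fX_{ab})=\sum_\alpha\nu\big(f(X^\alpha_{ab}-q\ka_\alpha)\big)
+(1-\ka)\,\nu\big(f(s_as_b-q)\big).
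$$
We have $\E_0(s_as_b-q)=0$. Put $\hat q=\E\tanh^4y$,
$\Lambda_0=\xi''(q)(\hat q-q^2)$ and $\Lambda_1=\xi''(q)(q-\hat q)\ge0$. For
$l\ne m$,
$$
\xi''(q)\E_0[(s_as_b-q)s_ls_m]=\Lambda_0
+\Lambda_1\,|\{a,b\}\cap\{l,m\}|+\Lambda\,1_{\{a,b\}=\{l,m\}} .
$$
Proposition \ref{pcav} thus shows, for all $a\ne b$, that
\begin{equation}\label{elin}
(\mathcal Tw)_{ab}:=(1-\Lambda)w_{ab}-\Lambda_1(S_a+S_b)-\Lambda_0S
\end{equation}
has the form of the right side of (\ref{ered}). Here
$$
S_a=\sum_{l\ne a}w_{al}-\sum_lw_{a\bar l},\qquad
S=\sum_{l<m}w_{lm}-\sum_{l,m}w_{l\bar m}+\sum_{l\le m}w_{\bar l\tilde m},
$$
and the sums run over a list containing $L$, $a$ and $b$.

The array $w$ is invariant under permutations of replicas of the same kind outside
$L$. Such arrays form a finite dimensional space, which $\mathcal T$ preserves. On
this space $S_a$ and $S$ do not change when the list is enlarged, and expanding the
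sums shows that $2S=\sum_l(S_l-S_{\bar l})$.

It remains to see that $\mathcal T$ is injective. Suppose $\mathcal Tw=0$. Apply to
(\ref{elin}) the combination in $b$ that defines $S_a$, whose coefficients add up to
$-1$. We get
$$
(1-\Lambda+2\Lambda_1)S_a=(2\Lambda_1-\Lambda_0)S .
$$
So $S_a$ does not depend on $a$. It follows in turn that $S=0$, $S_a=0$ and $w=0$.
Applying $\mathcal T^{-1}$, which does not depend on $f$, proves (\ref{ered}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{tall}]
The part of $H$ that involves $A$ has variance $O(k)$ and is independent of $G_0$.
For an event $\Omega$ depending on two bath configurations, Lemma \ref{ltilt} gives
$$
\E\,G_t\otimes G_{t'}(\Omega)\le e^{Kk}\,\E\,G_0^{\otimes2}(\Omega)
\le e^{2Kk}\,\E\,G_N^{\otimes2}(\Omega).
$$
The law of any pair of our replicas is a mixture of at most $4^k$ measures
$G_t\otimes G_{t'}$. Since $k=o(N)$, Theorem \ref{texp} gives
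\begin{equation}\label{eapriori}
\nu(|X|>\eta)\le e^{-c(\eta)N}\quad\mbox{for every variable $X$ and every }\eta>0.
\end{equation}

(a) Let $n$ be even and $m=\mathcal E_n^{1/n}$. By (\ref{ered}) with $f=X^{n-1}$,
H\"older's inequality and (\ref{eapriori}),
$$
m^n\le K\ep m^{n-1}+K\mathcal E_{n+1}
\le K\ep m^{n-1}+K(\eta+\ep)m^n+Ke^{-c(\eta)N}.
$$
For small $\eta$ this gives $m\le K\ep$.

(b) Applied to a monomial in the variables, (\ref{ered}) produces monomials that
have either a higher weight, or the same weight and fewer variables. After finitely
many steps, every monomial is either free of variables or of weight at least $M$.
Those of the second sort are $O(\ep^M)$ by (a).

(c) Start from a list containing the replicas of both $f$ and $f'$. Eliminate the
variables of $f$ from $\nu(f'f)$ in the same way, but continue only with the first
term on the right of (\ref{ered}). The factor $f'$ is left unchanged, and $B_X$ does
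not depend on it. Hence
$$
\nu(f'f)=E\,\nu(f')+N^{-1}\nu([0])+O(\ep^M),
$$
where $E$ is a polynomial in the $\ka_\alpha$ and $1/N$ that depends only on $f$ and
the list. The same formula holds with $1$ in place of $f'$. Combining the two and
using (b) proves (c).
\end{proof}

\section{Study of the effective Hamiltonian}

\begin{theorem}\label{tupper}
Assume {\rm (RS)}. Let $r\ge1$, $\vartheta<1$ and $1\le k\le N^\vartheta$. There is a
polynomial $P$ of degree at most $r$, depending on the disorder, such that
$$
\E\sum_{\tau\in\Sigma_k}\mu_k(\tau)\big(\log\mu_k(\tau)-P(\tau)\big)^2
\le K\,\frac{k^{r+1}}{N^r}.
$$
\end{theorem}

For $B\subset A$, let $\tau_B$ now denote the vector $\tau$ with its coordinates
outside $B$ set to zero. Put $F_B=F(\tau_B)-F(0)$.

\begin{lemma}\label{lcov}
For every $M$ there is a polynomial $E$, whose degree and coefficients are bounded
uniformly in $N$ and $k\le N^\vartheta$, such that for all $B,B'\subset A$,
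$$
\Cov_\nu(F_B,F_{B'})=N\,E\Big(\frac{|B|}N,\frac{|B'|}N,\frac{|B\cap B'|}N\Big)
+O(N^2\ep^M).
$$
\end{lemma}

\begin{proof}
Take as groups the four parts into which $B$ and $B'$ cut $A$. Let $x=s1_B$ and
$x'=s'1_{B'}$, and let $\si^1=(x\tau,\rho^1)$ and $\si^2=(x'\tau,\rho^2)$ be replicas
of the second and third kinds. Let $D$ be the Gaussian part of
$\partial_sH(s\tau_B,\rho^1)$, and $D'$ that of $\partial_{s'}H(s'\tau_{B'},\rho^2)$.
Writing $F_B$ and $F_{B'}$ as integrals of their derivatives, we get
$$
\Cov_\nu(F_B,F_{B'})=\int_0^1\!\!\int_0^1\Cov_\nu(D,D')\,ds\,ds'.
$$
For fixed configurations, $D$ and $D'$ are linear in $g$. Let $c(\si)$, $c'(\si)$ and
$c''$ be the Gaussian covariances of the pairs $(D,H(\si))$, $(D',H(\si))$ and
$(D,D')$. Put $L=\{0,1,2\}$, $L'=L\cup\{\bar0,\bar1,\bar2\}$ and
$$
U=\sum_{l\in L}\big(c(\si^l)-c(\si^{\bar l})\big),\qquad
U'=\sum_{l\in L'}\big(c'(\si^l)-c'(\si^{\tilde l})\big).
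$$
Integration by parts gives
\begin{equation}\label{eibp}
\nu(D)=\nu(U),\qquad\nu(D')=\nu(U'),\qquad\nu(DD')=\nu(c'')+\nu(UU').
\end{equation}

By Lemma \ref{lnewton}, $c''/N$, $U/N$ and $U'/N$ are overlap polynomials. Indeed,
the power sums that occur are expressed by the sizes of the groups, the overlaps
with $\si^0$ on the groups, and the overlaps with $\si^1$ or $\si^2$ on the bath.
Apply Theorem \ref{tall}(b) to $\nu(c'')$, and Theorem \ref{tall}(c) to
$\Cov_\nu(U,U')$. Each is $N$ times a polynomial in the $\ka_\alpha$ and $1/N$, up to
$O(N^2\ep^M)$. Finally integrate over $s,s'$, and note that the sizes of the groups
are linear in $|B|$, $|B'|$, $|B\cap B'|$ and $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tupper}]
The truncated cluster expansion
$$
P_r(\tau)=\sum_{|S|\le r}\ \sum_{B\subset S}(-1)^{|S\setminus B|}F_B
$$
is a sum of functions of at most $r$ spins, so it has degree at most $r$. Apply Lemma
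\ref{lextra} in $L^2(\nu)$ to $f_B=N^{-1/2}(F_B-\nu(F_B))$. With Lemma \ref{lcov} it
gives
$$
\operatorname{Var}_\nu(F_A-P_r)\le KN\ka^{r+1}+Kk^{2r}N^2\ep^M .
$$
Since $\vartheta<1$, the last term is at most $N^{-r}\le N\ka^{r+1}$ when $M$ is large.
By (\ref{elog}), we may take for $P$ the sum of $P_r$, $h\sum_i\tau_i$ and a constant.
\end{proof}

We shall also need the corresponding fact for local fields. Let
$\mathbf e_1,\dots,\mathbf e_k$ be the canonical basis of $\R^k$. For
$B\subset A\setminus\{1\}$ put
$$
\theta_B=\tfrac12\big(F(\tau_B+\mathbf e_1)-F(\tau_B-\mathbf e_1)\big).
$$
Under $\mu_k$, the mean of $\tau_1$ given the other spins of $A$ is
$\tanh(h+\theta_{A\setminus\{1\}})$.

\begin{proposition}\label{pfield}
Under {\rm (RS)}, for $k\le N^\vartheta$,
$$
\nu\Big(\Big(\theta_{A\setminus\{1\}}-\theta_\emptyset
-\sum_{j=2}^k(\theta_{\{j\}}-\theta_\emptyset)\Big)^2\Big)\le K\ka^2 .
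$$
\end{proposition}

\begin{proof}
We have $\tau_1\theta_B=\frac12\int_{-1}^1\partial_sF(\tau_B+s\tau_1\mathbf e_1)\,ds$.
Repeat the proof of Lemma \ref{lcov} with $\{1\}$ as a fifth group,
$x=1_B+s\mathbf e_1$ and $x'=1_{B'}+s'\mathbf e_1$. Now $D$ and $D'$ are cavity fields
at site $1$, multiplied by $\tau_1$. So $c''$, $U$ and $U'$ carry no factor $N$: they
are sums of overlap polynomials multiplied by polynomials in the spins at site $1$.
By (\ref{eibp}), Proposition \ref{pcav} and Theorem \ref{tall}(b),
$\nu(\theta_B\theta_{B'})$ is a polynomial in $|B|/N$, $|B'|/N$ and $|B\cap B'|/N$ with
bounded coefficients, up to $O(\ep^M)$. Apply Lemma \ref{lextra} with $r=1$.
\end{proof}

\section{The Sherrington--Kirkpatrick approximation}

\begin{theorem}\label{tsk}
Assume {\rm (RS)} and $1\le k\le N^{2/3}$. There are independent standard Gaussian
variables $(z_i)_{i\le k}$ and $(z_{ij})_{i<j\le k}$, functions of the disorder, such
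that the measure (\ref{esk}) satisfies
$$
\E\|\mu_k-\SK_k\|_{TV}^2\le K\Big(\frac kN+\frac{k^3}{N^2}\Big).
$$
\end{theorem}

The right side is of order $k\ep^2$. In this section $\la\cdot\ra$ denotes the average
for the bath measure $G_0$. For $S\subset A$ let
$W_S(\rho)=\beta u_N\sum_{J\cap A=S}g_J\prod_{j\in J\setminus S}\rho_j$. For nonempty
$S$ these fields are independent of each other and of $G_0$. We write
$W_i=g_i\cdot\eta(\rho)$, where $g_i$ is a standard Gaussian vector and $\eta(\rho)$
lists the products of $p-1$ bath spins, multiplied by $\beta u_N$.

Let $b=\la\eta\ra$, and let $\sV$ be the covariance matrix of $\eta$ under $G_0$. Let
$\Pi$ be the projection on $b^\perp$, and $\sQ=\Pi\sV\Pi$. Let $v_0$ be the variance of
$\la W_{12}\ra$ given the bath. Almost surely $b\ne0$ and $v_0>0$, since Gibbs averages
of products of spins are analytic in $g$ and nonzero at $g=0$.

\subsection{Estimates for the bath}

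The bath is a $p$-spin model with $N-k$ spins at inverse temperature
$\beta(1-\ka)^{(p-1)/2}$. The derivative of $s\mapsto\E\tanh^2(h+\sqrt{\xi'(s)}Y)$ at
$q$ is $\Lambda-2\Lambda_1<1$. The fixed point equation of the bath therefore has a
solution $q+O(\ka)$.

The proof of Theorem \ref{tall} used only the fixed point equation, the invertibility
of $\mathcal T$, and (\ref{eapriori}). All three hold for the bath, uniformly in $k$.
So that theorem applies to the bath, with an empty block and with overlaps centered at
its own fixed point. In this subsection, $X_{ab}$ and $[n]$ refer to that system. Only
integer powers of $1/(N-k)$ then occur in part (b), and hence
\begin{equation}\label{epar}
\E\la[n]\ra=O(N^{-\lceil n/2\rceil}).
\end{equation}

\begin{lemma}\label{lbath}
We have
$$
\E\big(|b|-\sqrt{\xi'(q)}\big)^2\le K\ep^2,\qquad
\E\|\sV-\sQ\|_\HS^2\le KN^{-2},\qquad \E\tr\sV^4\le KN^{-3},
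$$
and $\E\big(N(v_0+\tr\sQ^2)-\beta_*^2\big)^2\le K\ep^2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lnewton}, $\eta^a\cdot\eta^b=a_1+a_2X_{ab}+[2]$, where
$a_1=\xi'(q)+O(\ka)$ and $a_2=\xi''(q)+O(\ka)$. This gives the first bound. It also
shows that $|b|\ge c$ outside an event of probability $O(N^{-10})$. The quantity
$|\sV b|^2$ is the Gibbs average of a polynomial $[3]$, and
$\|\sV-\sQ\|_\HS^2\le2|\sV b|^2/|b|^2$. As $\|\sV\|_\HS\le K$, the second bound follows
from (\ref{epar}).

For disjoint pairs of replicas $(a,a')$ and $(b,b')$ let
$U_{ab}=X_{ab}-X_{ab'}-X_{a'b}+X_{a'b'}$. Since
$\sV=\frac12\la(\eta^1-\eta^{1'})^{\otimes2}\ra$,
$$
\tr\sV^2=\big\la\tfrac14a_2^2\,U_{12}^2+[3]\big\ra,\qquad
\tr\sV^4=\big\la\tfrac1{16}a_2^4\,U_{12}U_{23}U_{34}U_{41}+[5]\big\ra .
$$
Apply Proposition \ref{pcav} with $\varphi=(s_1-s_{1'})(s_2-s_{2'})$. The expectation
$\E_0[\varphi s_as_b]$ vanishes unless $X_{ab}$ occurs in $U_{12}$, in which case it is
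$\pm\E\cosh^{-4}y$, computed with the parameters of the bath. For $f$ homogeneous of
degree $n$ in the variables, we obtain
$$
\E\la fU_{12}\ra=\frac\chi N\,\E\la(\partial_{12}-\partial_{12'}-\partial_{1'2}
+\partial_{1'2'})f\ra+O(N^{-\lceil n/2\rceil-1}),\qquad
\chi=\frac{\E\cosh^{-4}y}{1-\Lambda}+O(\ka),
$$
where $\partial_{ab}=\partial/\partial X_{ab}$. For $f=U_{23}U_{34}U_{41}$ the derivatives
vanish, which proves the third bound. The choices $f=U_{12}$ and $f=U_{12}U_{34}^2$ give
the first two moments of $\tr\sV^2$, and show that
$\E(N\tr\sV^2-a_2^2\chi)^2\le K/N$.

Finally, $0\le\tr\sV^2-\tr\sQ^2\le2(\tr\sV^4)^{1/2}$, and $Nv_0=\xi''(q)+O(\ep)$ in $L^2$
by Lemma \ref{lnewton}. The last bound follows, because
$\xi''(q)+\xi''(q)\Lambda/(1-\Lambda)=\beta_*^2$.
\end{proof}

Define $\hat h_i=h+g_i\cdot b$. Let $\hat J$ be the symmetric matrix with zero diagonal
and entries $\hat J_{ij}=\la W_{ij}\ra+g_i\cdot\sQ g_j$.

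\begin{lemma}\label{ltwo}
For either value of $\tau_2$ we have, in $L^2$,
$$
h+\theta_\emptyset=\hat h_1+O(1/N),\qquad
h+\theta_{\{2\}}=\hat h_1+\hat J_{12}\tau_2+O(1/N).
$$
\end{lemma}

\begin{proof}
Fix $t_1=\pm1$ and $t_2\in\{0,\pm1\}$. Put $W=t_1W_1+t_2W_2+t_1t_2W_{12}$ and
$\dot W=W-\la W\ra$. Let $C$ be the covariance kernel of $\dot W$ given the bath. It is
bounded and does not depend on the sign of $t_1$. Let $a=\la e^{C(\rho,\rho)/2}\ra$ and
$w(\rho)=e^{C(\rho,\rho)/2}/a$. The Wiener chaos expansion reads
$$
\la e^{\dot W}\ra=a(1+I),\qquad I=\sum_{j\ge1}I_j,\qquad
I_j=\frac1{j!}\la w\,{:}\dot W^j{:}\ra,
$$
and the conditional variance of $I_j$ is $\la w(\rho)w(\rho')C(\rho,\rho')^j\ra/j!$.

The kernel $C(\rho,\rho')$ is an average, over further replicas, of a polynomial $[1]$.
So is $w-1$, up to an error that is $O(1/N)$ in every $L^n$. Since
$I_1=\la(w-1)\dot W\ra$, relation (\ref{epar}) with $n=3,4$ shows that $I_1$, $I_3$,
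$\sum_{j\ge4}I_j$ and $I_2-\frac12\la{:}\dot W^2{:}\ra$ are all $O(1/N)$ in $L^2$. The
same is true of the terms of $\la{:}\dot W^2{:}\ra$ that contain $W_{12}$, because the
centered kernel of $W_{12}$ has weight at least $3$.

By Jensen's inequality $1+I\ge1/a\ge c$, so $|\log(1+I)-I|\le KI^2$. Gaussian
hypercontractivity, applied given the bath, gives $\E I^4\le KN^{-2}$. Therefore
$$
F(t_1\mathbf e_1+t_2\mathbf e_2)=F(0)+\la W\ra+\log\la e^{\dot W}\ra
=t_1\big(g_1\cdot b+t_2\la W_{12}\ra+t_2\,g_1\cdot\sV g_2\big)+a'+O(1/N),
$$
where $a'$ does not depend on the sign of $t_1$. By Lemma \ref{lbath} we may replace
$\sV$ by $\sQ$.
\end{proof}

\subsection{Gaussian couplings}

We next make the couplings exactly Gaussian, one column at a time. A comparison by
columns between Wishart and Gaussian matrices is also used in \cite{BG}.

\begin{lemma}\label{lgoe}
Let $z_i=g_i\cdot b/|b|$. There is a symmetric matrix $J$, with zero diagonal and
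entries $\beta_*z_{ij}/\sqrt N$, such that all the $z_i$ and $z_{ij}$, $i<j$, are
independent standard Gaussian variables, and
$$
\E\|\hat J-J\|_\HS^2\le Kk\ep^2 .
$$
Given the $z_i$, the law of $(\hat J,J)$ is invariant under conjugation by any diagonal
matrix of signs.
\end{lemma}

\begin{proof}
Condition on the bath, on all the $z_i$, and on $\Pi g_i$ and $W_{il}$ for $i,l<j$. The
column $(\hat J_{il})_{i<j,\,l=j}$ is then centered Gaussian, with covariance
$$
\sS_j=v_0I+(g_i\cdot\sQ^2g_l)_{i,l<j}.
$$
Let $(z_{ij})_{i<j}$ be its image under $\sS_j^{-1/2}$. This gives the required
independence. Moreover,
\begin{align*}
\E\sum_{i<j}(\hat J_{ij}-J_{ij})^2
&=\E\|\sS_j^{1/2}-\beta_*N^{-1/2}I\|_\HS^2\le KN\,\E\|\sS_j-\beta_*^2N^{-1}I\|_\HS^2\\
&\le KN\Big(k^2\,\E\tr\sQ^4+k\,\E\big(v_0+\tr\sQ^2-\beta_*^2/N\big)^2\Big)\le K\ep^2,
\end{align*}
by Lemma \ref{lbath} and $\tr\sQ^4\le\tr\sV^4$. Summing over $j$ gives the bound. For
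signs $e_i$, the map $\Pi g_i\mapsto e_i\Pi g_i$, $W_{ij}\mapsto e_ie_jW_{ij}$ preserves
the law of the disorder and fixes the $z_i$. It conjugates $\hat J$ and every $\sS_j$,
hence also $J$.
\end{proof}

The local fields of a positive probability measure $\pi$ on $\Sigma_k$ are defined by
$\E_\pi[\tau_i\mid\tau_j,\ j\ne i]=\tanh\theta_i^\pi(\tau)$.

\begin{lemma}\label{lpoinc}
Let $\pi\propto\exp(\frac12\tau\cdot J\tau+a\cdot\tau)$, with $\|J\|\le1/4$ and
$a\in\R^k$. The covariance matrix of $\pi$ has norm at most $2$, and every positive
probability measure $\pi'$ satisfies
$$
\|\pi-\pi'\|_{TV}^2\le\tfrac12\,\E_{\pi'}|\theta^\pi-\theta^{\pi'}|^2 .
$$
\end{lemma}

\begin{proof}
Eldan, Koehler and Zeitouni \cite[Theorem 1]{EKZ} proved that, if $0\preceq J\prec I$,
$$
(1-\|J\|)\operatorname{Var}_\pi f\le
\sum_i\E_\pi\operatorname{Var}_\pi(f\mid\tau_j,\ j\ne i).
$$
We apply this to $J+I/4$, which defines the same measure. Linear functions $f$ give the
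first claim. For $f=\sqrt{\pi'/\pi}$, the variance is
$1-(\sum\sqrt{\pi\pi'})^2\ge\|\pi-\pi'\|_{TV}^2$. The $i$-th term on the right is then
$$
\E_{\pi'}\Big[1-\frac{\cosh^2((\theta_i^\pi+\theta_i^{\pi'})/2)}
{\cosh\theta_i^\pi\cosh\theta_i^{\pi'}}\Big]
\le\tfrac14\,\E_{\pi'}(\theta_i^\pi-\theta_i^{\pi'})^2,
$$
because $(\log\cosh)''\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tsk}]
Let $\hat\mu\propto\exp(\frac12\tau\cdot\hat J\tau+\hat h\cdot\tau)$ and
$\Xi=\hat J-J$. Let $\Omega$ be the event that $\|J\|^2\le K_0\ep$ and
$\|\Xi\|_\HS\le1/8$. For $K_0$ large, Lemma \ref{lgoe} and the standard bound on the
norm of a Gaussian matrix give $\mathbf P(\Omega^c)\le Kk\ep^2$. On $\Omega$, Lemma
\ref{lpoinc} applies to both $\hat\mu$ and $\SK_k$.

\medskip\noindent{\bf Step 1: from $\mu_k$ to $\hat\mu$.}
By Proposition \ref{pfield}, Lemma \ref{ltwo} and the triangle inequality, each local
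field of $\mu_k$ equals $\hat h_i+(\hat J\tau)_i+O(\ka)$ in $L^2(\nu)$. Hence
$\E\,1_\Omega\|\mu_k-\hat\mu\|_{TV}^2\le Kk\ka^2$.

\medskip\noindent{\bf Step 2: from $\hat\mu$ to $\SK_k$.}
Put $\bar h_i=h+\sqrt{\xi'(q)}z_i$. The local fields of the two measures differ by
$\hat h-\bar h+\Xi\tau$, and $\E|\hat h-\bar h|^2\le Kk\ep^2$ by Lemma \ref{lbath}. If $m$
is the mean of $\SK_k$, then on $\Omega$
$$
\E_{\SK_k}|\Xi\tau|^2\le2\|\Xi\|_\HS^2+|\Xi m|^2 .
$$
It remains to bound the last term. Let $m^0=\tanh\bar h$ and
$D=\operatorname{diag}(\cosh^{-2}\bar h_i)$. From $m=\E_{\SK_k}\tanh(\bar h+J\tau)$ we get
$|m-m^0|\le\|J\|\sqrt k$, and
$$
|m_i-m_i^0-(DJm)_i|\le\E_{\SK_k}(J\tau)_i^2\le(Jm)_i^2+2\|J\|^2 .
$$
On $\Omega$ we have $|J(m-m^0)|^2\le Kk\ep^2\le K$. Therefore
$$
\E\,1_\Omega|m-(I+DJ)m^0|^2\le Kk\ep^2+K\sum_i\E(Jm^0)_i^4\le Kk\ep^2,
$$
since $J$ is independent of $m^0$. As $\|\Xi\|\le1$ on $\Omega$, we may replace $m$ by
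$(I+DJ)m^0$. Averaging over the signs of Lemma \ref{lgoe}, which preserve $\Omega$, we
obtain
$$
\E\,1_\Omega|\Xi(I+DJ)m^0|^2
=\E\,1_\Omega\|\Xi(I+DJ)\operatorname{diag}(m^0)\|_\HS^2\le K\,\E\|\Xi\|_\HS^2\le Kk\ep^2 .
$$
Lemma \ref{lpoinc}, with $\pi=\hat\mu$ and $\pi'=\SK_k$, finishes the proof.
\end{proof}

\section{Sharpness of the thresholds}

Let $\mathcal P_r$ be the space of polynomials of degree at most $r$ on $\Sigma_k$.

\begin{theorem}\label{tlower}
Assume {\rm (RS)} and $1\le r<p$. There is $K$ such that, for all $\lambda,L>0$ and every
sequence $k=o(N)$ with $k\ge\lambda N^{r/(r+1)}$,
$$
\limsup_{N\to\infty}\ \E\sup_{P\in\mathcal P_r}\mu_k\big(|\log\mu_k-P|\le L\big)
\le KL\,\lambda^{-(r+1)/2}.
$$
\end{theorem}

\begin{proof}
{\bf Step 1: an independent interaction of order $r+1$.}
Let $k'=\lfloor\lambda N^{r/(r+1)}\rfloor$. For $S\subset\{1,\dots,k'\}$ with $|S|=r+1$,
let $\gamma_S$ be the sum of the $g_J$ with $J\cap A=S$, normalized to have variance one.
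Then
$$
H(\tau,\rho)=H'(\tau,\rho)+\phi(\rho)\,N^{-r/2}\sum_S\gamma_S\prod_{i\in S}\tau_i,
$$
where $H'$ is independent of $\gamma$. By Lemma \ref{lnewton},
$$
\phi(\rho)=\sqrt{\xi^{(r+1)}(1)}\,\Big(\frac1N\sum_{i\le N}\si_i\Big)^{p-r-1}+o(1).
$$
Let $\bar m=\E\tanh y>0$. Apply (\ref{eder}) with an empty block and
$\varphi=s_0-\bar m$. With site symmetry and Theorem \ref{tall}(a), it gives
$\nu((N^{-1}\sum_i\si_i-\bar m)^2)=O(N^{-1/2})$. So $\phi$ converges in probability to a
constant $\phi_0>0$.

The field $H-H'$ has bounded variance. By Lemma \ref{ltilt}, the averages of nonnegative
functions of finitely many replicas for $H$ and for $H'$ are within constant factors. Let
$\pi$ be the marginal on $A$ of the Gibbs measure of $H'$, and set
$$
W=\phi_0N^{-r/2}\sum_S\gamma_S\prod_{i\in S}\tau_i,\qquad
\tilde Z=\int e^W\,d\pi,\qquad\tilde\mu=e^W\pi/\tilde Z .
$$
The exponential weights and the inverses of the normalizing constants have bounded
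moments. Replacing $\phi$ by $\phi_0$ therefore gives
$\E\|\mu_k-\tilde\mu\|_{TV}\to0$. It suffices to prove the theorem for $\tilde\mu$, with
$2L$ in place of $L$.

\medskip\noindent{\bf Step 2: its top degree part is almost a white noise.}
Let $\dot\tau_i=\tau_i-\E_\pi\tau_i$. Write $W=W^++W^-$, where $W^+$ is obtained by
replacing $\tau$ by $\dot\tau$. Then $W^-\in\mathcal P_r$, and both fields have bounded
variance. Given $H'$, the covariance of $W^+$ is
$$
C(\tau,\tau')=\phi_0^2N^{-r}e_{r+1}\big((\dot\tau_i\dot\tau_i')_{i\le k'}\big).
$$
Consider a sum over $i\le k'$ of a function of the replica spins at site $i$. By site
symmetry under $\nu$, it is distributed as a sample without replacement from the $N$ sites.
Hoeffding's inequality for such samples and Theorem \ref{tall}(a) show that, in every
$L^n$,
$$
\sum_{i\le k'}\dot\tau_i\dot\tau_i'=O(\sqrt{k'}),\qquad
\sum_{i\le k'}\dot\tau_i^2=(1-q)k'+O(\sqrt{k'}).
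$$
Here we express the centering by additional replicas, and pass from $H$ to $H'$ by Lemma
\ref{ltilt}. By Lemma \ref{lnewton},
\begin{equation}\label{ewhite}
\E\iint C^2\,d\pi\,d\pi=O(N^{-r}),\qquad
\E\int(C(\tau,\tau)-s^2)^2\,d\pi\to0,
\end{equation}
where $s^2=\phi_0^2(\lambda(1-q))^{r+1}/(r+1)!$.

\medskip\noindent{\bf Step 3: a uniform law of large numbers.}
Let $\Phi:\R^3\to\R$ be bounded and Lipschitz. Suppose that it depends on its last two
arguments only through their truncations to a bounded interval. We claim that, in
probability,
\begin{equation}\label{eulln}
\sup_{P,P'\in\mathcal P_r}\Big|\int\big[\Phi(W^+,P-\log\pi,P')
-\E_Y\Phi(sY,P-\log\pi,P')\big]\,d\pi\Big|\to0 .
\end{equation}
We have $d:=\dim\mathcal P_r=o(N^r)$. Choose $n$ with $d\ll n\ll N^r$, and draw
$\tau^1,\dots,\tau^n$ from $\pi$, independently of each other and of $\gamma$. A pair
$(P,P')$ that nearly attains the supremum can be chosen as a function of the disorder
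alone. For this pair, the integral is within $O(n^{-1/2})$ of the sample average.

Given $H'$ and the sample, $(W^+(\tau^l))_l=\mathsf C^{1/2}(Y_l)_l$. Here
$\mathsf C=(C(\tau^l,\tau^m))_{l,m}$ and the $Y_l$ are independent standard Gaussian
variables. By (\ref{ewhite}),
$$
\E\sum_l(W^+(\tau^l)-sY_l)^2\le s^{-2}\,\E\|\mathsf C-s^2I\|_\HS^2=o(n).
$$
So we may replace $W^+(\tau^l)$ by $sY_l$. For fixed $P,P'$ the summands are then
independent, bounded and centered.

To make the bound uniform we use the counting argument of Vapnik and Chervonenkis. Round
the truncated arguments to a grid of small fixed mesh. The rounded values are determined by
the position of $(P,P')$ relative to $O(n)$ hyperplanes in a space of dimension $2d$. This
leaves $(Kn/d)^{2d}=e^{o(n)}$ possibilities. Hoeffding's inequality and a union bound prove
(\ref{eulln}).

\medskip\noindent{\bf Step 4: conclusion.}
Let $\omega:\R\to[0,1]$ be Lipschitz, equal to $1$ on $[-2L,2L]$ and supported in
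$[-3L,3L]$. Since $W^-$ and the constants belong to $\mathcal P_r$,
$$
\sup_P\tilde\mu(|\log\tilde\mu-P|\le2L)\le
\tilde Z^{-1}\sup_P\int e^{W^++W^-}\omega(W^++\log\pi-P)\,d\pi .
$$
For all $a$ we have $\E\,e^{sY}\omega(sY-a)\le3Ls^{-1}e^{s^2/2}$. Cut off $W^+$ and $W^-$
smoothly at a large level. The error is uniformly small in $L^1$, as their variances are
bounded. Now apply (\ref{eulln}) with $P'=W^-$, once with the factor $\omega$ and once
without it. Up to errors tending to zero in probability, the last supremum is at most
$3Ls^{-1}e^{s^2/2}\int e^{W^-}d\pi$, while $\tilde Z=e^{s^2/2}\int e^{W^-}d\pi$. Since
$\tilde Z^{-1}$ is tight, the upper limit in the theorem is at most $3L/s$.
\end{proof}

Let $d_r(k)$ be the total variation distance from $\mu_k$ to the set of all probability
measures of the form $e^P$, $P\in\mathcal P_r$.

\begin{corollary}\label{csharp}
Assume {\rm (RS)}, $1\le r<p$ and $k=o(N)$.
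\begin{enumerate}
\item[(a)] There are $P\in\mathcal P_r$, depending on the disorder, with
$\log\mu_k-P\to0$ in $\nu$-probability if and only if $k=o(N^{r/(r+1)})$.
\item[(b)] If $k/N^{r/(r+1)}\to\infty$, then $\E\,d_r(k)\to1$.
\item[(c)] If $r\le2$, then $\E\,d_r(k)\to0$ if and only if $k=o(N^{r/(r+1)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem \ref{tupper}, and from Theorem \ref{tlower} applied along a
subsequence with $L$ small. For a probability measure $e^P$,
$$
1-\|\mu_k-e^P\|_{TV}\le\mu_k(|\log\mu_k-P|\le L)+2e^{-L},
$$
which gives (b). Convergence in total variation implies the convergence in (a), so the
condition in (c) is necessary. For $r=2$ it is sufficient by Theorem \ref{tsk}. For $r=1$
we also use Lemma \ref{lpoinc}: the mean square distance from $\SK_k$ to the product
measure with the same fields is $O(k^2/N)$.
\end{proof}

\begin{remark}\label{rzero}
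{\rm Suppose instead that $h=0$, $p\ge3$, $\beta<1$ and $k=o(N^{(p-1)/p})$. Then $\mu_k$ is
asymptotically uniform. Indeed, $\E e^{F(\tau)}$ does not depend on $\tau$, and by Lemma
\ref{lnewton},
$$
\E e^{2F(\tau)}/(\E e^{F(\tau)})^2=\E\exp\big(N\xi(\ka+R')+O(\ka+|R'|+N^{-1})\big),
$$
where $NR'$ is a sum of $N-k$ independent signs. The exponent tends to $0$ in probability.
It is also at most $aNR'^2/2+K$ for some $a<1$, which gives uniform integrability. So the
ratio tends to $1$, and the mean total variation distance from $\mu_k$ to the uniform
measure tends to $0$.}
\end{remark}

\section{Appendix}

\begin{lemma}\label{ltilt}
For $l\le n$, let $\pi_l$ be a probability measure on a finite set, and let $W_l$ be
jointly Gaussian centered fields with variances at most $s^2$. For all points
$x_1,\dots,x_n$,
$$
e^{-2n^2s^2}\le\E\prod_{l\le n}\frac{e^{W_l(x_l)}}{\int e^{W_l}d\pi_l}\le e^{2n^2s^2}.
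$$
\end{lemma}

\begin{proof}
For $a=\pm n$, Jensen's inequality bounds the $a$-th power of the $l$-th factor by
$\int e^{a(W_l(x_l)-W_l)}d\pi_l$, whose mean is at most $e^{2n^2s^2}$. H\"older's inequality
then bounds the means of the product and of its inverse. The lower bound follows from
$\E T\ge1/\E T^{-1}$.
\end{proof}

Let $e_j(w)$ be the $j$-th elementary symmetric polynomial of $w$, and let
$\mathsf p_n=\sum_iw_i^n$. The covariance of $H(\si)$ and $H(\si')$ is
$\beta^2u_N^2e_p(w)$ with $w_i=\si_i\si_i'$. For a cavity field attached to $j$ sites,
$e_p$ is replaced by $e_{p-j}$, taken over the remaining coordinates.

\begin{lemma}\label{lnewton}
For $0\le j\le p$,
$$
\beta^2u_N^2\,e_{p-j}(w)=N^{1-j}\big(\xi^{(j)}(\mathsf p_1/N)+N^{-1}Q\big),
$$
where $Q$ is a fixed polynomial in $1/N$ and the $\mathsf p_n/N$. If $j=0$ and
$w\in[-1,1]^N$, then $Q=O(|\mathsf p_1/N|^{p-2}+1/N)$. If $w\in[-4,4]^m$, then
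$$
j!\,e_j(w)=\mathsf p_1^j+O(m^{j-1}),\qquad|e_j(w)|\le K(|\mathsf p_1|^j+m^{j/2}).
$$
\end{lemma}

\begin{proof}
By Newton's identities, $j!\,e_j$ is a combination of products
$\mathsf p_{n_1}\cdots\mathsf p_{n_l}$ with $n_1+\dots+n_l=j$. The only product with $j$
factors is $\mathsf p_1^j$, and its coefficient is $1$. The only one with $j-1$ factors is
$\mathsf p_1^{j-2}\mathsf p_2$. A product with exactly $a$ factors $\mathsf p_1$ has at most
$(j-a)/2$ other factors. All the claims follow.
\end{proof}

\begin{lemma}\label{lextra}
Let $D$ be a set with $k\le N$ elements, and let $(f_B)_{B\subset D}$ be vectors of a
Hilbert space. Suppose that
$$
\la f_B,f_{B'}\ra=E\Big(\frac{|B|}N,\frac{|B'|}N,\frac{|B\cap B'|}N\Big)+O(\delta),
$$
where $E$ is a polynomial of bounded degree with bounded coefficients. Then
$$
\Big\|f_D-\sum_{|S|\le r}\ \sum_{B\subset S}(-1)^{|S\setminus B|}f_B\Big\|^2
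\le K\big((k/N)^{r+1}+k^{2r}\delta\big).
$$
\end{lemma}

\begin{proof}
By M\"obius inversion the left side vanishes if $k\le r$, so let $k>r$. Let $f(j)$ be the
average of $f_B$ over $|B|=j$, and let $\nabla$ be the forward difference. The vector to be
estimated is
$$
\ell(f)=f(k)-\sum_{i\le r}\binom ki\nabla^if(0).
$$
By Newton's interpolation formula, $\ell$ vanishes on polynomials of degree at most $r$. It
is $O(k^n)$ on a fixed polynomial of degree $n$, and the sum of the moduli of its
coefficients is $O(k^r)$.

Now $\|\ell(f)\|^2$ is obtained by applying $\ell$ in both $j$ and $j'$ to
$\la f(j),f(j')\ra$. The error term contributes $O(k^{2r}\delta)$. Write
$(j)_c=j(j-1)\cdots(j-c+1)$. The main term is a bounded combination of the quantities
$$
N^{-a-b-c}\,|B|^a\,|B'|^b\,(|B\cap B'|)_c,\qquad c\le k .
$$
Averaging over $|B|=j$ and $|B'|=j'$ turns such a quantity into
$$
N^{-a-b-c}\ j^a(j)_c\ j'^{\,b}(j')_c\,/\,(k)_c .
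$$
This is annihilated by $\ell$ if $a+c\le r$. Otherwise it contributes
$O((k/N)^{a+b+c})=O((k/N)^{r+1})$.
\end{proof}

\end{document}
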